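# Scars and the Loss Exponents of Coherent Perfect Absorbers on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the frequencies at which a finite connected network of waveguides with one lossy vertex and $M$ leads can act as a coherent perfect absorber (CPA). The bond lengths are rationally independent, there is no magnetic field, and the vertex potentials are proportional to the wavenumber. The coupling to the leads need not be weak. For all but finitely many reactances of the absorber, CPAs with rescaled loss below $\epsilon$ have density asymptotic to $C\epsilon^{\nu/2}|\ln\epsilon|^m$. Here $\nu$ is the least number of nodes of a scar covering all bonds at the absorber, and it replaces the $M$ of random matrix theory. If there is no such scar, there is a hard gap. A second invariant gives the law of overdamped CPAs at every reactance, provided that removing the absorber leaves no component without a lead. At zero reactance we bound the weak-loss exponent in general and compute it for several graphs, including the tetrahedron and square grids with leads on the boundary.

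*Introduction –* A structure that absorbs an incident wave completely, although its material is only slightly lossy, is useful wherever waves are harvested, detected or silenced. A CPA does this by interference: at one frequency and for one incident wavefront, all outgoing waves cancel [1]. The effect has been observed in optical slabs [2] and in networks of microwave cables [3]. A basic design question is how often it can be obtained with very little loss.

Li, Suwunnarat, Fleischmann, Schanz and Kottos [4] addressed this question for weakly coupled chaotic cavities using random matrix theory (RMT). With time-reversal invariance and $M$ channels, they found that a fraction of order $\epsilon^{M/2}$ of the CPAs have rescaled loss below $\epsilon$. Each added channel thus makes weak-loss CPAs rarer. They also found a second family of CPAs at very strong loss, caused by self-trapping of the zeros of the scattering matrix. Later work obtained the RMT density of zeros at any coupling [5–7], and this density is invariant under inversion of the loss strength. Both [4] and [5] compare their predictions with a tetrahedral quantum graph, and both leave open how scars affect CPAs.

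On a graph, a perfect scar is an eigenfunction confined to a subgraph [8,9]. Gnutzmann, Schanz and Smilansky [10] predicted that scars on the shortest cycle control the narrow resonances. Colin de Verdière and Truc [11] proved a lower bound on the density of these resonances and posed the matching upper bound as a problem. Resonance widths, however, do not determine the loss needed for a CPA. That loss is the ratio of the intensity at the leads to the intensity at the absorber, and a scar on a cycle can make both small.

Here we determine the weak-loss exponent of every such network at generic reactance, and the strong-loss exponent under a mild connectivity assumption. Both are combinatorial. The weak-loss invariant is in general neither the channel number, nor a cycle length, nor the size of a minimal cut. The lower bounds adapt the geometric argument of [11]. The upper bounds rest on an estimate for the frequency of any prescribed profile of wave amplitudes. Complete proofs are in the Supplemental Materials.

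*Graph modeling and scars –* Let $G$ be a finite connected graph with $B$ bonds. Multiple bonds are allowed, and loops are not. The lengths $l_b>0$ are rationally independent. One lead is attached to each vertex of a set $L$ of size $M\ge1$ [12], and the absorber is a vertex $o\notin L$.

On the bonds $\psi''+k^2\psi=0$, and $\psi$ is continuous at the vertices. We write $e\sim v$ for a bond end at $v$, and $e'$ for the other end of that bond. Let $j_e$ be $k^{-1}$ times the derivative of $\psi$ into the bond, and put $J_v=\sum_{e\sim v}j_e$.

A lossless vertex has potential $k\alpha_v$, with arbitrary real $\alpha_v$. The absorber has potential $k(\alpha-i\gamma)$. We call $\alpha$ its reactance, and $\gamma$ is the rescaled loss of [4]. Setting $\alpha$ and all $\alpha_v$ to zero gives the strongly coupled graphs of [4].

A *scar* is a connected subgraph $H$ that contains $o$ and at least one bond, and satisfies the following condition. Call a vertex $v\ne o$ of $H$ a *node* if it carries a lead or meets a bond outside $H$. Every node must meet at least two bonds of $H$. A scar is *bright* if it contains all bonds at $o$. Define

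$$
\nu_{\rm w}=\min_{H\text{ bright scar}}\#\{\text{nodes of }H\},\qquad
\nu_{\rm s}=\min_{H\text{ scar}}\#\{\text{nodes of }H\},\tag{1}
$$

with $\min\emptyset=\infty$. We always have $\nu_{\rm s}\le\nu_{\rm w}$ and $\nu_{\rm w}\ge1$. Also, $\nu_{\rm s}\ge1$ exactly when every component of $G-o$ carries a lead.

*Admittance and CPA conditions –* A wave that is purely incoming on the leads satisfies

$$
J_v=\alpha_v\psi_v\quad(v\notin L,\ v\ne o),\qquad J_v=(\alpha_v+i)\psi_v\quad(v\in L).\tag{2}
$$

We call a solution of (2) a *state*. States depend on $k$ only through the phases $\theta_b=kl_b$, a point of the torus $\mathbb T^B$. For states $\psi,\phi$ at the same phases, Green's formula gives

$$
\operatorname{Im}(\bar\psi_oJ_o)=-\sum_{v\in L}|\psi_v|^2,\qquad \psi_oJ_o^\phi=\phi_oJ_o^\psi.\tag{3}
$$

A CPA is a state with $\psi_o\neq0$ whose admittance $Y=J_o/\psi_o$ equals $\alpha-i\gamma$ with $\gamma>0$. By (3), the phases determine $\gamma$ uniquely, and

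$$
\gamma=\sum_{v\in L}|\psi_v|^2\big/|\psi_o|^2.\tag{4}
$$

The density of weak-loss CPAs is

$$
\mathcal N_{\rm w}(\epsilon)=\lim_{k_0\to\infty}\frac1{k_0}\#\{0<k\le k_0:\text{there is a CPA at }k\text{ with }\gamma\le\epsilon\}.\tag{5}
$$

The density $\mathcal N_{\rm s}(\epsilon)$ of strong-loss CPAs is defined in the same way with $\gamma\ge1/\epsilon$. The existence of these limits for small $\epsilon$ is part of the proof.

*Evaluation of the CPA densities –* The main result is the following.

**Theorem 1.** Fix $G$, $L$, $o$, the lengths and the $\alpha_v$ as above.

(a) If $\nu_{\rm w}<\infty$, then for all but finitely many $\alpha$ there are $C>0$ and an integer $m\ge0$ such that

$$
\mathcal N_{\rm w}(\epsilon)\sim C\epsilon^{\nu_{\rm w}/2}|\ln\epsilon|^m\qquad(\epsilon\to0).\tag{6}
$$

(b) If every component of $G-o$ carries a lead and $\nu_{\rm s}<\infty$, then for every $\alpha$ there are $C>0$ and an integer $m\ge0$ such that

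$$
\mathcal N_{\rm s}(\epsilon)\sim C\epsilon^{\nu_{\rm s}/2}|\ln\epsilon|^m\qquad(\epsilon\to0).\tag{7}
$$

(c) If $\nu_{\rm w}=\infty$, the losses of all CPAs are bounded away from zero. If $\nu_{\rm s}=\infty$, they are bounded above.

The exponents have a simple interpretation. A wave confined to $H$ must vanish at each node, and each node imposes one condition on the phases. By (4), meeting these conditions to accuracy $\sqrt\epsilon$ gives a loss of order $\epsilon$. An overdamped absorber pins the wave to zero without any tuning, so the scar need not cover all its bonds. The main work is to show that degenerate waves, spread over many amplitude scales, are no more frequent than this.

Two consequences follow at generic reactance.

First, suppose that every lead vertex meets at least two bonds, and that there are $M$ paths from $o$ to $L$ meeting only at $o$. Then $G$ is itself a bright scar, and every bright scar has a node on each path. So $\nu_{\rm w}=M$, and the RMT exponent is exact at any coupling.

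Second, suppose that a connected subgraph with $n+1$ vertices contains all bonds at $o$ and has valency at least two at its other vertices. Then $\nu_{\rm w}\le n$, however many leads are attached. The suppression of weak-loss CPAs predicted in [4] then stops growing with $M$.

*CPAs with a purely resistive absorber –* The value $\alpha=0$, used in [4], can be one of the exceptions in Theorem 1(a). We do not determine the weak-loss exponent there for all graphs, but we prove the following. A *flower* is a bright scar made of cycles that meet only at $o$, with all its other vertices being nodes.

**Theorem 2.** Let $\alpha=0$ and $\nu_{\rm w}<\infty$. Put $r=\lim_{\epsilon\to0}\ln\mathcal N_{\rm w}(\epsilon)/\ln\epsilon$, with $r=\infty$ if $\mathcal N_{\rm w}$ vanishes near zero.

(a) We always have $r\ge(\nu_{\rm w}-1)/2$.

(b) Equality holds if $\nu_{\rm w}\ge2$ and some flower has $\nu_{\rm w}$ nodes.

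(c) Suppose that $o$ has valency three and lies on a cycle of every bright scar with $\nu_{\rm w}$ nodes. Then $r\ge\nu_{\rm w}/2$. For the tetrahedron with $M=1,2,3$ leads, $r=M/2$.

The table lists some examples. RMT suggests the value $M$ in every column.

| Graph | $\nu_{\rm w}$ | $\nu_{\rm s}$ | $2r$ at $\alpha=0$ |
|---|---|---|---|
| Tetrahedron | $M$ | $\min(M,2)$ | $M$ |
| Complete graph on $M+1$ vertices, $M$ even | $M$ | $2$ | $M-1$ |
| Square grid, leads at all boundary vertices | $6$ | $3$ | $5$ |
| Three parallel bonds, $M=1$, zero potentials | $1$ | $1$ | $2$ |

The tetrahedron thus has the RMT weak-loss exponent even at strong coupling, consistent with the numerics of [4]. With three leads, its self-trapped CPAs have a different exponent, so the inversion symmetry of RMT fails. On the square grid the girth is four and four vertices isolate the absorber, yet $\nu_{\rm w}=6$. The last column shows that zero reactance can move the exponent in either direction.

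The lower-bound argument also applies to the tetrahedron with three leads and arbitrary fixed magnetic fluxes. It gives $\mathcal N_{\rm w}(\epsilon)\ge c\,\epsilon^{3/2}$, whereas RMT with broken time-reversal invariance predicts $\epsilon^3$. For this graph, [5] suggested that scars cause an excess of absorbing states. In the weak-loss tail they do.

*Conclusions –* On the networks considered here, the smallest scar through the absorber governs the rare CPAs. At generic reactance the weak-loss exponent counts the nodes of a bright scar. When every component of $G-o$ carries a lead, the strong-loss exponent counts the nodes of an arbitrary scar. Both counts can be kept small by wiring the neighborhood of the absorber suitably, whatever the number of channels. The constants $C$ and $m$, the general exponent at zero reactance, and upper bounds with magnetic flux remain open.

## Supplemental Materials

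Constants in $\lesssim$ and $\asymp$ depend only on the graph, the lengths, the $\alpha_v$ and a bound on $|\alpha|$. We treat the weak case (w) and the strong case (s) together, and write $\nu$ for the relevant invariant.

A *flow* assigns numbers $f_e$ to bond ends, with $f_{e'}=-f_e$. Its divergence at $v$ is $\sum_{e\sim v}f_e$. A *circulation* is a flow with zero divergence.

A *datum* is a real vector $(\psi_v,j_e)$. For a datum put

$$
A_e=(\psi_v^2+j_e^2)^{1/2}\quad(e\sim v),\qquad K_v=J_v-\alpha_v\psi_v,
$$

with $\alpha_o=\alpha$. On a bond with ends $e\sim u$ and $e'\sim v$, the wave equation says that a rotation by $\theta_b$ takes $(\psi_u,j_e)$ to $(\psi_v,-j_{e'})$.

*Construction of scars –* Call $\theta$ *regular* if the only state with $\psi_o=0$ (case w), or with $J_o=0$ (case s), is zero. Regularity is the nonvanishing of a determinant that is a trigonometric polynomial. Near a regular point, the state normalized by $\psi_o=1$ (w) or $J_o=1$ (s) is unique and analytic in $\theta$.

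If some phases have negative imaginary part, each such bond adds a term to the right side of the first identity in (3). This term is negative unless $\psi$ vanishes on the bond. In particular, the determinant is not identically zero.

A *scar point* is a regular real $\theta$ whose normalized state vanishes on $L$ and has $J_o=\alpha$ (w) or $\psi_o=0$ (s). That state is real, by uniqueness.

**Lemma 1.** If $\nu<\infty$, the scar points contain a smooth manifold of codimension $\nu+1$. In case w this holds for all but countably many $\alpha$.

*Proof.* A *wave* on a scar $H$ is a datum on $H$ with $\psi_v=0$ at the nodes, $K_v=0$ for $v\ne o$, and $A_e=A_{e'}>0$ on every bond. In case w we require that $H$ is bright and $\psi_o\ne0$. In case s we require $\psi_o=0\neq J_o$. A wave determines the phases of the $B_H$ bonds of $H$. Extended by zero, it is a state for every choice of the other phases.

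Call a wave *simple* if, at its phases, no nonzero state $\phi$ supported on $H$ vanishes at the nodes and has $\phi_o=J_o^\phi=0$.

*Step 1: simple waves give regular points.* Give the phases outside $H$ negative imaginary parts. By (3), a state $\phi$ that violates regularity vanishes outside $H$ and on $L$, and has $\phi_o=J_o^\phi=0$. If the wave is simple, then $\phi=0$. By analyticity, generic real phases outside $H$ give a regular point.

Near a regular point, distinct normalized waves have distinct phases. Hence an $n$-dimensional semialgebraic manifold of normalized waves through a simple wave, with $J_o=\alpha$ in case w, gives a manifold of scar points of codimension $B_H-n$.

*Step 2: a family of waves.* Choose $H$ with $\nu$ nodes and, subject to this, with the fewest bonds. Order its vertices from $o$ so that each $v\ne o$ has a parent bond to an earlier vertex. Arrange that each component of $H-o$ has only one parent bond to $o$.

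Process the vertices $v\ne o$ from last to first, as follows.

- Put $\psi_v=0$ if $v$ is a node. Otherwise choose $\psi_v>0$ small.
- On bonds to later vertices the amplitude $A$ is already known. Put $j_e=\sqrt{A^2-\psi_v^2}$.
- On non-parent bonds to earlier vertices, choose $j_e>0$ freely.
- On the parent bond, determine $j_e$ from $K_v=0$.

All amplitudes are positive, because a node meets at least two bonds. There are $B_H-\nu$ free parameters.

In case s, put $\psi_o=0$ and $j_e=A_e$ at $o$. In case w, choose $\psi_o>0$ below the amplitudes at $o$, and put $j_e=\pm\sqrt{A_e^2-\psi_o^2}$. Imposing $J_o=1$ (s), or $\psi_o=1$ and $J_o=\alpha$ (w), leaves $B_H-\nu-1$ parameters, provided that $dY\neq0$ in case w. It remains to find a simple wave in this family.

*Step 3: a criterion for simplicity.* Let $H^+$ be the subgraph of $H$ induced by the vertices with $\psi_v\neq0$. On its circulations define the form

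$$
Q(I,\tilde I)=\sum_v\sum_{e\sim v}\frac{j_e}{\psi_vA_e^2}I_e\tilde I_e.\tag{S1}
$$

We claim that the wave is simple if $Q$ is nondegenerate. Let $\phi$ be as in the definition of simplicity. The Wronskian $I_e=\psi_vj^\phi_e-\phi_vj_e$ is a circulation supported on $H^+$. On a bond $b$, write $\phi$ as $\rho_b\psi$ plus a multiple of $\psi'$. At each end with $\psi_v\ne0$,

$$
\frac{\phi_v}{\psi_v}=\rho_b-\frac{j_eI_e}{\psi_vA_e^2}.
$$

Summing against a circulation $\tilde I$ gives $Q(I,\tilde I)=0$, so $I=0$. Thus $\phi$ is a constant multiple of $\psi$ on each piece obtained by cutting $H$ at the vertices where $\psi$ vanishes.

If $\phi\ne0$, then $\psi-c\phi$ vanishes on some piece for a suitable $c$, and it has the same $\psi_o$ and $J_o$ as $\psi$. The component of its support containing $o$ is a scar, bright in case w. Its nodes are nodes of $H$, and it has fewer bonds. This contradicts the choice of $H$.

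*Step 4: nondegeneracy.* Suppose that $Q$ is nondegenerate on circulations using only vertices later than $v$. When $v$ is added to $H^+$, the ends at $v$ contribute $\psi_v^{-1}$ times a positive semidefinite form. That form, and its limit as $\psi_v\to0$, vanish exactly on the circulations avoiding $v$. All other terms are already fixed. Taking a Schur complement shows that $Q$ stays nondegenerate for small $\psi_v$.

By induction this proves case s. In case w it proves nondegeneracy when $\psi_o$ is small and the signs at $o$ all agree.

*Step 5: reaching the value $\alpha$.* Both $Q$ and $Y$ split over the components of $H-o$, and each component can be rescaled to $\psi_o=1$ separately. It therefore suffices to treat one component, joined to $o$ by $n+1$ bonds. Its admittance is

$$
Y=\sum_{i=0}^n\pm\sqrt{A_i^2u^2-1},\qquad u=1/\psi_o,
$$

where $A_0$ belongs to the parent bond. If $n=0$, this takes every nonzero value.

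If $n\ge1$, take the free currents on the other $n$ bonds to $o$ equal to $1$, and all other parameters smaller than $\eta$. Then $(A_0,\dots,A_n)=(n,1,\dots,1)+O(\eta)$. As $\eta\to0$, equal signs give

$$
\pm\left(\sqrt{n^2u^2-1}+n\sqrt{u^2-1}\right),\qquad u>1,
$$

which covers $|Y|>\sqrt{n^2-1}$. If $n\ge2$, reversing the sign of the term $i=0$ covers $0<|Y|<\sqrt{n^2-1}$.

The determinant of $Q$ is an algebraic function of $\psi_o$. By Step 4 it is not identically zero for equal signs. For $n\ge2$, continuation around $\psi_o=A_0$ reverses only the sign with $i=0$, so the determinant is not identically zero on those branches either. For each small $\eta$, therefore, only finitely many $\psi_o$ have $\det Q=0$ or $dY/d\psi_o=0$. Letting $\eta\to0$ along a sequence, we reach all but countably many values of $Y$. ∎

*Densities and lower bounds –* Let $\Sigma(\epsilon)\subset\mathbb T^B$ be the set of phases admitting a state with $Y=\alpha-i\gamma$, where $0\le\gamma\le\epsilon$ (w) or $1/\epsilon\le\gamma\le\infty$ (s). Here $\gamma=\infty$ means $\psi_o=0\ne J_o$. These sets form a semialgebraic family in the sines and cosines of the phases.

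Green's formula for states at neighboring phases gives, at a scar point,

$$
\partial Y/\partial\theta_b=A_b^2\quad(\text{w}),\qquad \partial\zeta/\partial\theta_b=-A_b^2\quad(\text{s}),\tag{S2}
$$

where $\zeta=1/Y$ and $A_b$ is the amplitude on $b$.

Assume $\nu_{\rm s}<\infty$. Lemma 1 and (S2) show that $\operatorname{Re}Y$ is unbounded, hence not constant. Every $\Sigma(\epsilon)$ thus lies in the zero set of a nonzero trigonometric polynomial. Such a polynomial cannot vanish on a segment of the dense line $\theta+tl$.

We use three facts about globally subanalytic sets.

1. The finite members of a subanalytic family have uniformly bounded size [13].
2. The integral of a bounded subanalytic function over a bounded subanalytic domain is a polynomial in subanalytic functions of the parameters and their logarithms [14]. As a function of one parameter $\epsilon\to0$, it is either eventually zero or asymptotic to $C\epsilon^r|\ln\epsilon|^m$, with $r$ rational and $m\ge0$ an integer.
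3. Such integrals are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$, in which every definable subset of $\mathbb R$ is a finite union of points and intervals [13].

For a semialgebraic $\Sigma\subset\Sigma(1)$, the function $\theta\mapsto\#\{t\in[0,1):\theta+tl\in\Sigma\}$ is bounded and subanalytic, hence Riemann integrable. By Weyl equidistribution, used as in [15], the density $\mathcal D(\Sigma)$ of the $k$ with $kl\in\Sigma$ exists and equals the mean of this function. So the limits (5) exist and facts 2 and 3 apply to them. Using windows of length $h\le1$ in the same way gives

$$
\mathcal D(\Sigma)\lesssim h^{-1}\operatorname{vol}\{\theta:\operatorname{dist}(\theta,\Sigma)\le h|l|\}.\tag{S3}
$$

**Lemma 2.** If the scar points contain a manifold $\mathcal S$ of codimension $c+1$, then $\mathcal D(\Sigma(\epsilon))\ge c_0\epsilon^{c/2}$ for some $c_0>0$ and all small $\epsilon$.

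*Proof.* This is the argument of [11]. Consider the equation $\operatorname{Re}Y=\alpha$ (w), or $\operatorname{Re}\zeta=\alpha|\zeta|^2$ (s). By (S2), near a point of $\mathcal S$ it defines a smooth hypersurface that contains $\mathcal S$ and is transverse to $l$. The lead values of the normalized state are $O(\operatorname{dist}(\theta,\mathcal S))$. By (3), $\gamma$ (w) or $1/\gamma$ (s) is $O(\operatorname{dist}(\theta,\mathcal S)^2)$ on the hypersurface. Hence $\Sigma(\epsilon)$ contains a transverse piece of area at least a constant times $\epsilon^{c/2}$. ∎

*Counting flows –* The upper bounds use a discrete inequality. Fix a spanning tree $T$ rooted at $o$. For $v\ne o$, let $\pi(v)$ be the end at $v$ of the tree bond leading toward $o$.

**Lemma 3.** For every end $e\sim v$ other than $\pi(v)$, let $S_e(y)$ be a set of at most $N_e$ integers. It may depend on $y\in\mathbb Z$ if $v\ne o$. The number of integer flows with prescribed divergences and with $f_e\in S_e(f_{\pi(v)})$ for all these ends is at most $\prod_eN_e^{1/2}$.

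*Proof.* We use the following consequence of repeated Cauchy–Schwarz, a case of Finner's inequality [16]. Take a product of functions in which each variable occurs at most twice, and sum over the variables that occur twice. The $\ell^2$ norm of the result is at most the product of the $\ell^2$ norms.

Let $T_v$ consist of $v$ and its descendants. Let $x$ be the flow on the non-tree bonds with exactly one end in $T_v$. The divergences determine $f_{\pi(v)}$ as a function $y_v(x)$. Let $\Phi_v(x)$ count the completions inside $T_v$ that satisfy all conditions at vertices of $T_v$. We claim that, for every $y$,

$$
\sum_{x:\,y_v(x)=y}\Phi_v(x)^2\le\prod_{e\text{ at }T_v}N_e.\tag{S4}
$$

Fix $y$, which fixes the sets $S_e$ at $v$. For each child $w$, with $e=\pi(w)'$, take the factor $\Phi_w\cdot\mathbf 1[-y_w\in S_e]$. By induction its squared norm is at most $N_e$ times the right side of (S4) for $w$. For each non-tree end $e\sim v$, take the factor $\mathbf 1[f_e\in S_e]$, whose squared norm is at most $N_e$.

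On $\{y_v=y\}$, the function $\Phi_v$ is bounded by the product of these factors, summed over the variables that occur twice. This proves (S4). At $o$ no variables remain, and the same step proves the lemma. ∎

*The frequency of an amplitude profile –* Put $P=\epsilon^{-1/2}\ge1$. For $\theta\in\Sigma(\epsilon)$, normalize a corresponding state by $\psi_o=P$ (w) or $J_o=P$ (s). By (3), its real part $x^0$ satisfies

$$
|\psi_v|\le1\quad(v\in L),\qquad |K_v|\le1\quad(v\ne o).
$$

In addition, $K_o=0$ in case w and $|\psi_o|\le1$ in case s.

The *type* of $x^0$ consists of the powers of two $p_v,q_e$ with

$$
p_v\le1+|\psi_v|<2p_v,\qquad q_e\le1+|j_e|<2q_e.
$$

Let $a_b$ be the largest of the four such numbers at the ends of the bond $b$, and let $R=\max a_b$. For a type $\tau$, let $\Sigma_\tau\subset\Sigma(\epsilon)$ be the set of phases at which it occurs.

Let $\mathcal X$ be the set of data with

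$$
|\psi_v|\asymp p_v,\qquad |j_e|\asymp q_e,\qquad |A_e-A_{e'}|\lesssim1,\qquad |K_v|\lesssim1\quad(v\ne o).
$$

On $\mathcal X$ we have $A_e\asymp a_b$. Let $\mathcal X_\alpha$ be the subset where also $|K_o|\lesssim1$.

**Lemma 4.** For every spanning tree $T$,

$$
\mathcal D(\Sigma_\tau)\lesssim\frac{\operatorname{vol}\mathcal X}{\prod_ba_b}\lesssim\frac{\prod_vp_v}{\prod_{b\in T}a_b}.\tag{S5}
$$

In case w, the first inequality also holds with $\mathcal X_\alpha$ in place of $\mathcal X$.

*Proof.* Call a datum compatible with $\theta'$ if it satisfies the rotation rule on every bond up to a fixed large constant. The phases compatible with a given datum in $\mathcal X$ have volume $\lesssim\prod a_b^{-1}$.

Now let $\theta'$ be within $|l|/R$ of some $\theta\in\Sigma_\tau$. Consider the data $\lambda x^0+\xi$, where $\lambda\in[1,2]$ and each $\xi_i$ has modulus in $[1,2]$ and the sign of $x_i^0$. They lie in $\mathcal X$, and in $\mathcal X_\alpha$ in case w. They are compatible with $\theta'$, and they fill a volume $\gtrsim R$. Fubini's theorem and (S3) with $h=1/R$ give the first inequality.

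For the second, work on each orthant in the coordinates $\ln|\psi_v|$ and $\ln|j_e|$. These range over a cube of bounded side. Let $F$ have one component $a_b\ln(A_e/A_{e'})$ for each bond, and one component $K_v$ for each $v\ne o$. It is bounded on $\mathcal X$.

Each minor of $F'$ is the Jacobian of a map made of some components of $F$ and the remaining coordinates. The image of $\mathcal X$ under this map has bounded volume, and Bézout's theorem bounds the number of regular preimages of a point. The area formula and the Cauchy–Binet formula therefore give

$$
\int_{\mathcal X}\det(1+F'F'^{T})^{1/2}\lesssim1
$$

in these coordinates. The reciprocal of the integrand is a constant times the volume of the ellipsoid $|y|^2+|F'^Ty|^2\le1$.

Fix a point of $\mathcal X$. For $y$ in this ellipsoid put $f_e=a_by_b=-f_{e'}$, $\mu_v=y_v$ and $\mu_o=0$. Also put $s_e=|j_e|/A_e\asymp q_e/a_b$. The column of $F'$ belonging to $j_e$, and the sum of all columns belonging to $v$, give

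$$
|s_e^2f_e+\mu_vj_e|\le1\quad(e\sim v),\qquad\Big|\sum_{e\sim v}f_e\Big|\lesssim1.\tag{S6}
$$

The second bound holds because scaling all coordinates at $v$ shifts each $\ln A_e$ equally, and because $|\mu_vK_v|\lesssim1$. If $\mathcal Y$ denotes the set of $(f,\mu)$ satisfying (S6), we have shown that

$$
\operatorname{vol}\mathcal X\lesssim\frac{\prod p_v\prod q_e}{\prod a_b}\,\sup_{\mathcal X}\operatorname{vol}\mathcal Y.\tag{S7}
$$

Replace each $\mu_v$ by the variable $s_{\pi(v)}^2f_{\pi(v)}+\mu_vj_{\pi(v)}\in[-1,1]$. The Jacobian contributes $\prod_{v\ne o}(s_{\pi(v)}A_{\pi(v)})^{-1}$. Write $f$ as an integer flow plus a fractional part. Fix the new variables, the fractional part, and one of the boundedly many possible divergence vectors.

By (S6), the integer value at every other end $e\sim v$ then lies in a set of size $\lesssim s_e^{-2}$, determined by the value at $\pi(v)$. Lemma 3 gives

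$$
\operatorname{vol}\mathcal Y\lesssim\prod_{\text{all }e}s_e^{-1}\prod_{b\in T}a_b^{-1}.\tag{S8}
$$

Since $\prod_eq_e/s_e\asymp\prod_ba_b^2$, the bounds (S7) and (S8) prove (S5). ∎

*Proof of Theorem 1 –* For $t\ge1$, let $G_t$ be the subgraph formed by the bonds with $a_b>t$, and let $U_t=\{v:p_v>t\}$. Every bond at a vertex of $U_t$ belongs to $G_t$.

Choose $T$ to maximize $\prod_Ta_b$. It then contains a spanning forest of each $G_t$, so

$$
\ln\frac{\prod_Ta_b}{\prod p_v}=\int_1^\infty\big(\operatorname{rank}G_t-|U_t|\big)\frac{dt}t=\int_1^\infty\sum_{\Gamma}(z_\Gamma-1)\frac{dt}t.\tag{S9}
$$

Here the rank is the size of a spanning forest, $\Gamma$ runs over the components of $G_t$, and $z_\Gamma$ counts the vertices of $\Gamma$ outside $U_t$.

For $t\ge2$, no lead vertex lies in $U_t$. Then $z_\Gamma\ge1$, since a component contained in $U_t$ would be all of $G$.

For $2\le t\le cP$ with $c$ small, the absorber belongs to a component $H$ of $G_t$. The nodes of $H$ lie outside $U_t$. If a node $v$ meets only one bond $b$ of $H$, then $|K_v|\le1$ forces $t<a_b\lesssim t$. Hence $H$ is a scar for all $t\in(1,P)$ outside a set of bounded $dt/t$ measure. In case w it is bright.

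If $\nu=\infty$, it follows that $P$ is bounded whenever $\Sigma(\epsilon)$ is nonempty. This proves (c).

Otherwise, for these $t$, we have $z_H\ge\nu_{\rm w}$ in case w. In case s we have $z_H\ge\nu_{\rm s}+1$, because $o\notin U_t$. So (S5) gives

$$
\mathcal D(\Sigma_\tau)\lesssim P^{1-\nu_{\rm w}}\quad(\text{w}),\qquad\mathcal D(\Sigma_\tau)\lesssim P^{-\nu_{\rm s}}\quad(\text{s}).\tag{S10}
$$

In case w, a given datum belongs to $\mathcal X_\alpha$ only for $\alpha$ in an interval of length $\lesssim1/P$. Over any bounded interval of reactances, therefore,

$$
\int\mathcal D(\Sigma_\tau)\,d\alpha\lesssim P^{-\nu_{\rm w}}.\tag{S11}
$$

To sum over types we must discard very large $R$. Fix $\alpha$. Let $\Sigma^\Lambda\subset\Sigma(1)$ consist of the phases at which every state with $\psi_o=1$ (w), or $J_o=1$ (s), has norm greater than $\Lambda$. These sets decrease to the empty set, so their densities tend to zero. By fact 2, the densities are $O(\Lambda^{-\delta})$ for some $\delta>0$.

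Take $\Lambda=\exp(\ln^2P)$. The density of $\Sigma^\Lambda$ then decays faster than any power of $P$. The rest of $\Sigma(\epsilon)$ is covered by the types with $R\lesssim P\Lambda$, and their number is bounded by a power of $\ln P$.

Thus the bounds (S10) hold for $\Sigma(\epsilon)$ itself, up to powers of $\ln P$. By (S11) and the Borel–Cantelli lemma along dyadic $P$, in case w we also have

$$
\mathcal D(\Sigma(\epsilon))=O(P^{-\nu_{\rm w}}\ln^CP)\quad\text{for almost every }\alpha.
$$

The points with $\gamma=0$ or $\gamma=\infty$ are not CPAs. They belong to every $\Sigma(\epsilon)$, so they have density zero by these upper bounds and $\nu\ge1$. Lemmas 1 and 2 now give matching lower bounds for $\mathcal N_{\rm w}$ and $\mathcal N_{\rm s}$.

Fact 2 yields (7) for every $\alpha$, and (6) for almost every $\alpha$. Finally, the set of $\alpha$ for which $\ln\mathcal N_{\rm w}/\ln\epsilon\to\nu_{\rm w}/2$ is definable and has full measure. By fact 3 its complement is finite. ∎

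*Proof of Theorem 2 –* The limit $r$ exists by fact 2. Part (a) is the first bound in (S10), summed over types as above.

For (b), take a flower with $n$ cycles, so that $B_H=\nu_{\rm w}+n$. Put $\psi_o=1$. Give the two ends of the $i$th cycle at $o$ the currents $x_i$ and $-x_i$, and give all its bonds the amplitude $\sqrt{1+x_i^2}$. This is an $n$-parameter family of waves with $Y=0$.

These waves are simple. Indeed, the bonds at $o$ have $\sin\theta_b\ne0$, so a state vanishing at $o$ and at the nodes vanishes on those bonds, and then around each cycle. Step 1 of Lemma 1 gives scar points of codimension $\nu_{\rm w}$. Lemma 2 and part (a) prove (b).

For (c), use $\mathcal X_0$ and add the component $K_o$ to $F$. Then (S6) holds with one more variable $\mu=\mu_o\in[-1,1]$. Number the ends at $o$ so that $q_1\le q_2\le q_3$. Since $|K_o|\lesssim1$, we have $q_2\asymp q_3$ and $s_1\lesssim s_2\asymp s_3$. By (S6),

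$$
f_i=-\mu\,(j_i+\psi_o^2/j_i)+O(s_i^{-2}).\tag{S12}
$$

Sum over $i$ and use

$$
\sum_i\frac1{j_i}=\frac{K_o^2-\sum_ij_i^2}{2j_1j_2j_3}.\tag{S13}
$$

This has size $1/q_1$ unless all $q_i$ are bounded. We obtain

$$
|\mu|\lesssim\frac{a_1}{P^2s_1}.\tag{S14}
$$

If all $q_i$ are bounded, (S14) follows from $|\mu|\le1$.

*Suppose $q_2\ge P$.* Then $s_2\asymp s_3\asymp1$. For fixed $\mu$, the values $f_2$ and $f_3$ lie in intervals of bounded length, and so does $f_1$. The ends at $o$ thus contribute no factor in Lemma 3. By (S14), the bound (S8) is multiplied by $a_1/P^2$.

For $CP<t<a_1/C$, the component of $o$ in $G_t$ contains all three bonds at $o$, and $o\notin U_t$. It has a second vertex outside $U_t$, since otherwise it would be all of $G$ and would contain no lead vertex. This range of (S9) supplies a factor $P/a_1$. Altogether, $\mathcal D(\Sigma_\tau)\lesssim P^{-\nu_{\rm w}}$.

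*Suppose $q_2<P$.* Then all three amplitudes at $o$ are $\asymp P$. By (S12) and (S14), $|f_2|$ and $|f_3|$ are $\lesssim1/(s_1s_2)$, and hence so is $|f_1|$. For fixed $f$, the variable $\mu$ lies in an interval of length $\lesssim1/(Ps_2)$.

Choose a bond $b_*$ at $o$ that lies on a cycle of $G_t$ for the largest range of $t$. Detach the other two bonds from $o$ and join them at a new vertex $o'$. The resulting graph $G'$ is connected.

Fix the flow on $b_*$, and apply Lemma 3 to a maximal spanning tree $T'$ of $G'$. The end at $o$ and the non-parent end at $o'$ have $N_e=1$. There is no variable $\mu$ at $o'$, so its parent bond, of amplitude $\asymp P$, gives no Jacobian factor. Therefore

$$
\operatorname{vol}\mathcal Y\lesssim\frac1{Ps_2}\cdot\frac1{s_1s_2}\cdot\frac{P}{\prod_{T'}a_b}\prod_{e\not\sim o}s_e^{-1}\asymp\prod_{\text{all }e}s_e^{-1}\prod_{T'}a_b^{-1},
$$

where $e\not\sim o$ refers to $G$. So we may use $\operatorname{rank}G'_t$ in (S9).

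This rank is at least that of $G_t$, and it is larger by one whenever $o$ lies on a cycle of $G_t$. If $o$ lies on no cycle, the scar $H$ has at least $\nu_{\rm w}+1$ nodes by hypothesis. Again $\mathcal D(\Sigma_\tau)\lesssim P^{-\nu_{\rm w}}$. Summing over types gives $r\ge\nu_{\rm w}/2$.

In the tetrahedron, a bright scar contains every vertex, and a second bond at a lead vertex closes a triangle through $o$. So $\nu_{\rm w}=M$ and the hypothesis holds.

For the lower bound, put $\psi_o=1$ and choose nonzero $j_i$ with $j_1+j_2+j_3=0$. Let $\psi$ vanish at the other vertices, and give the three outer bonds the phase $\pi$. The vertex conditions determine the outer currents as $\frac12(\pm A_1\pm A_2\pm A_3)$. These are nonzero, because the $A_i=\sqrt{1+j_i^2}$ satisfy strict triangle inequalities.

This point is regular. The outer phases force every state to vanish at the outer vertices. If it also vanishes at $o$, then it vanishes on the inner bonds, and hence on the outer ones.

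All currents are nonzero, so the parametrization in Step 2 of Lemma 1, with the present signs, is smooth nearby. Also $dY/d\psi_o=-\sum1/j_i\ne0$ by (S13). We obtain scar points of codimension $M+1$, and Lemma 2 gives $r=M/2$. ∎

*The examples –* In a complete graph on at least three vertices, a scar with a non-node other than $o$ contains every vertex. It then has at least $M$ nodes. Any other scar contains a cycle and has at least two nodes. Hence $\nu_{\rm s}=\min(M,2)$, and clearly $\nu_{\rm w}=M$. When $M$ is even and all vertices other than $o$ carry leads, $M/2$ triangles form a flower.

In the square grid, let $U$ be the set of non-nodes of a bright scar, including $o$. All neighbors of $U$ outside $U$ are nodes.

- If $|U|\ge2$, we may assume that $U$ meets two rows. There are two nodes in each of these rows, one above $U$ and one below $U$.
- If $U=\{o\}$, its four neighbors need second bonds, and this requires at least two further nodes.

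Two squares meeting only at $o$ form a flower with six nodes, so $\nu_{\rm w}=6$. A single square gives $\nu_{\rm s}\le3$. Conversely, the non-nodes other than $o$, if there are any, have at least four outside neighbors. If there are none, the scar contains a cycle. In both cases there are at least three nodes.

For three parallel bonds with zero potentials, put $h=-\sum\cot\theta_b$ and $g=\sum1/\sin\theta_b$. Then $\gamma=g^2/(1+h^2)$ and $\operatorname{Re}Y=h(1-\gamma)$. Weak-loss CPAs thus lie on the surface $h=0$, which is uniformly transverse to $l$. There $g$ can be small only if its largest term opposes the other two, in which case $|g|\asymp\max|\sin\theta_b|$. The condition $\gamma\le\epsilon$ selects an area $\asymp\epsilon$, so $r=1$.

Finally, consider the tetrahedron with three leads and fixed magnetic fluxes. Choose the outer phases in $\pi\mathbb Z$ so that the total phase factor around the outer triangle differs from $1$. As above, every state vanishes at the outer vertices and the outer currents are uniquely determined. When the inner phases are not in $\pi\mathbb Z$, the point is regular and $Y=-\sum\cot\theta_b$, summed over the inner bonds. The equation $Y=\alpha$ gives scar points of codimension four.

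The first identity in (3) and Lemma 2 remain valid with flux, with $A_b^2=|\psi|^2+|j|^2$. Moreover, $\gamma$ does not vanish identically on the hypersurface $\operatorname{Re}Y=\alpha$, since a nonzero wave on an outer bond cannot vanish at both ends once its phase leaves $\pi\mathbb Z$. Hence $\mathcal N_{\rm w}(\epsilon)\ge c\,\epsilon^{3/2}$.
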